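\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[The adequate divergences]{The adequate divergences for smooth moment constrained models, a characterization without locality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Csisz\'ar's axiomatic selection of projection rules for moment problems rests on a locality axiom. Broniatowski and Moutsouka observed that this axiom loses its justification when the model also prescribes the smoothness of the densities, and they left the choice of the rule open. We answer this question without assuming any functional form. Consider a rule which is continuous in the data, is coherent when samples are pooled, and is affected neither by a volume preserving change of coordinates nor by the adjunction of an independent variable with known law. We prove that it defines a unique value of the parameter in every convex smooth moment constrained model if and only if it minimizes the Kullback--Leibler divergence, a density power divergence or a $\gamma$-divergence, the exponent of the last two lying in $(0,1]$. Decomposability, the power form and the range of the exponent are all conclusions. The resulting estimators are consistent in every dimension.
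\end{abstract}

\maketitle

\section{Introduction}

When a model does not contain the distribution of the data, a minimum divergence estimator aims at the element of the model which is closest to this distribution. The divergence is therefore part of the definition of the target, and the least one may ask is that this target be well defined. For a curved parametric family no divergence can be expected to ensure this. The situation is different for semiparametric models described by linear constraints and by regularity bounds. These are convex sets, so that any ambiguity of the target is due to the divergence.

Which divergences never produce such an ambiguity? We show that, in the presence of four conditions of coherence and invariance, they form exactly two one parameter families, which meet at the Kullback--Leibler divergence.

\subsection{Smooth models under moment conditions}

Let $E$ be a class of densities on a compact subset of $\mathbb{R}^m$ which share some regularity bound. A smooth moment constrained model is a set
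\begin{equation}\label{model}
\mathcal{M}=\bigcup_{\theta\in\Theta}\mathcal{M}_\theta,\qquad
\mathcal{M}_\theta:=\Big\{q\in E:\int g(x,\theta)q(x)\,dx=0\Big\}.
\end{equation}
Broniatowski and Moutsouka \cite{BM} call a divergence $D$ and such a model \emph{adequate} when the minimization of $Q\mapsto D(Q,P)$ on $\mathcal M$ is well posed for every $P$, and when the resulting estimator of $\theta$ is consistent. They give sufficient conditions of adequacy for the density power divergences. As in their work, the first argument of a divergence runs over the model and the second one stands for the data.

\subsection{Divergences and projection rules}

A divergence is a nonnegative function $D(Q,P)$ which vanishes exactly when $Q=P$. It acts on estimation only through the order in which it ranks the candidates $Q$ for a given $P$. We call this family of orders a projection rule, and all our conditions bear on the rule.

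A divergence is decomposable \cite{BTV} when it is affine in $P$, up to a term which does not depend on $Q$. The empirical measure can then replace $P$ without smoothing. Decomposable divergences correspond to strictly proper scoring rules \cite{GR}, and they are about as numerous as the convex functionals of a density. We do not assume decomposability.

\subsection{On the choice of the divergence}

\subsubsection{The loss of locality}

For linear constraints on a finite set, Csisz\'ar \cite{Cs} derived least squares and the Kullback--Leibler projection from axioms on the rule. The first step of his theory uses locality: constraints which bear on disjoint parts of the sample space can be handled separately. It follows that the rule minimizes a sum of functions of one coordinate each, and the other axioms then determine these functions. Subset independence plays the same role for Shore and Johnson \cite{SJ}.

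It is pointed out in \cite{BM} that smooth solutions on two parts of the space need not combine into a smooth solution on the whole space. Locality is thus no longer a compelling requirement for the models \eqref{model}, and the choice of the rule is stated there as an open question. Without locality the unknown is an arbitrary functional of two densities, and there is no function of a real variable for which an equation could be written.

\subsubsection{Other characterizations}

The published characterizations of power divergences which we know of, when they do not use locality, start from a formula. The closest one is due to Kanamori and Fujisawa \cite{KF}. They consider criteria $\psi(\int u(q)p,\int v(q))$ with twice differentiable $\psi,u,v$, and they prove that affine invariance leads to the H\"older scores, a class which still contains an arbitrary function. Ray, Pal, Kar and Basu \cite{RPKB} and Kobayashi \cite{Ko} work with functions of the three integrals $\int q^{1+\alpha}$, $\int q^\alpha p$ and $\int p^{1+\alpha}$. Tr\'esor, van de Laar and de Vries \cite{TLV} start from orders, as we do, but their invariance requirements lead to $f$-divergences.

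\subsection{Two classes of power divergences}

Write $\|q\|_t:=(\int q^t)^{1/t}$. For $\alpha>0$ let
\begin{align}
D_\alpha(Q,P)&:=\int q^{1+\alpha}-\Big(1+\frac1\alpha\Big)\int q^\alpha p+\frac1\alpha\int p^{1+\alpha},\label{Dalpha}\\
\Gamma_\alpha(Q,P)&:=\|p\|_{1+\alpha}-\frac{\int q^\alpha p}{\|q\|_{1+\alpha}^{\alpha}},\label{Galpha}
\end{align}
and let $D_0(Q,P)=\Gamma_0(Q,P):=\int p\log(p/q)$. The first class is that of Basu, Harris, Hjort and Jones \cite{BHHJ}. The second one is attached to the pseudospherical score (see \cite{GR}). It defines the same rule as the logarithmic divergence of \cite{JHHB}, known as the $\gamma$-divergence \cite{FE}. Theorem \ref{main} states that, under our four conditions, the adequate rules are those of $D_\alpha$ and $\Gamma_\alpha$ with $0\le\alpha\le1$.

\subsubsection{Specificity of the present approach}

The proof has three parts. In Section \ref{secdec} we obtain decomposability from a pooling condition. This condition comes from Young \cite{Yo} and from Gilboa and Schmeidler \cite{GS}. The additive representation of \cite{GS} requires a diversity axiom, which fails here even for the $L^2$ distance. We replace it by a comparison of candidates placed on independent blocks of coordinates.

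In Section \ref{secinv} we show that the entropy of the divergence is a function of a mixture of R\'enyi entropies. This relies on the large sample theorem of Mu, Pomatto, Strack and Tamuz \cite{MPST}, and follows their treatment of additive divergences. Exponentials of such mixtures also appear in the classification of conditional entropies by Rubboli, Haapasalo and Tomamichel \cite{RHT}.

An infinite dimensional family of rules remains at this stage. In Section \ref{secuniq} we derive from the uniqueness of projections an inequality for the mixing measure. Applied to high tensor powers, it forces this measure to be a point mass. The use of tensor powers in order to isolate an exponent is in the spirit of Aubrun and Nechita \cite{AN}. The converse part of the theorem is in Section \ref{secconv}, and technical proofs are gathered in the Appendix.

\section{Notation and conditions}

\subsection{Constraints and smoothness}

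Let $K_m:=[0,1]^m$. Integrals with no indicated measure are taken with respect to the Lebesgue measure, and $U$ is the uniform distribution on a cube whose dimension is given by the context. Let $\mathcal P_m$ be the set of probability measures on $K_m$ with a Lipschitz and strictly positive density. We identify $P,Q,R$ with their densities $p,q,r$, and $TP$ is the image of $P$ under a map $T$. For $M>1$ the class
\[
E_M:=\{q\in\mathcal P_m:\ 1/M\le q\le M,\ \ |q(x)-q(x')|\le M|x-x'|\text{ for all }x,x'\}
\]
is convex, and it is compact for the uniform norm.

We call \eqref{model} a \emph{basic model} when $E=E_M$, when $g(x,\theta)=\phi(x)-\theta$ for a finite vector $\phi$ of monomials, and when $\Theta$ is a compact convex set such that no $\mathcal M_\theta$ is empty. Basic models are compact, convex and identifiable, and they satisfy the smoothness conditions of \cite{BM}.

\subsection{Conditions on the rule}

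\begin{definition}
A projection rule assigns to every $m\ge1$ and $P\in\mathcal P_m$ a complete and transitive relation $\succeq_P$ on $\mathcal P_m$, such that $P\succ_PQ$ for all $Q\neq P$. A projection of $P$ on $\Omega\subset\mathcal P_m$ is an element $Q$ of $\Omega$ such that $Q\succeq_PQ'$ for all $Q'\in\Omega$.
\end{definition}

Here $\succ_P$ denotes strict preference, and $\sim_P$ will denote indifference. A divergence, given in each dimension, defines a rule through $Q\succeq_PQ'\iff D(Q,P)\le D(Q',P)$. We consider the following conditions.

\begin{itemize}
\item[(R1)] \emph{Continuity.} Let $p_j,p\in\mathcal P_m$, with $p_j\to p$ a.e. and $\sup_j\|\log p_j\|_\infty<\infty$. If $Q\succeq_{P_j}Q'$ for all $j$, then $Q\succeq_PQ'$.
\item[(R2)] \emph{Pooling.} If $Q\succeq_PQ'$ and $Q\succeq_{P'}Q'$, then $Q\succeq_{\tau P+(1-\tau)P'}Q'$ for $0<\tau<1$. The conclusion is strict when one of the two premises is strict.
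\item[(R3)] \emph{Change of coordinates.} For every volume preserving $C^\infty$ diffeomorphism $T$ of $K_m$, $Q\succeq_PQ'$ if and only if $TQ\succeq_{TP}TQ'$.
\item[(R4)] \emph{Ancillary variables.} For every $k\ge1$ and $R\in\mathcal P_k$, $Q\succeq_PQ'$ if and only if $Q\otimes R\succeq_{P\otimes R}Q'\otimes R$.
\end{itemize}

Condition (R1) is weaker than continuity in $P$ for the weak topology. By (R2), a candidate which is better for each of two populations is better for their union. By (R3), the rule knows the sample space only through the reference measure, so that the geometry enters through the model. Condition (R4) states that the target does not move when one records, in addition to the data, an independent variable whose law is known. None of these conditions involves cutting or pasting densities, and all the operations which they use preserve smoothness.

\subsection{Adequacy}

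Uniqueness cannot be required on all models. Indeed, under (R1), some point of the segment $[Q,Q']$ has two projections on $\{Q,Q'\}$. We only ask for the following weak form of the first requirement of adequacy.

\begin{itemize}
\item[(W)] For every $m$, every $P\in\mathcal P_m$ and every basic model $\mathcal M\subset\mathcal P_m$, all the projections of $P$ on $\mathcal M$ have the same parameter $\theta$.
\end{itemize}

\begin{theorem}\label{main}
A projection rule satisfies (R1)--(R4) and (W) if and only if it is the rule of $D_\alpha$ or the rule of $\Gamma_\alpha$ for some $\alpha\in[0,1]$. In this case every $P\in\mathcal P_m$ has exactly one projection on every nonempty compact convex subset of $\mathcal P_m$, and the associated estimators are consistent, in the sense of Proposition \ref{converse}.
\end{theorem}

Thus any other rule which satisfies (R1)--(R4) fails on a model defined by finitely many polynomial moments and a Lipschitz ball. The proof shows that $\Theta$ can be taken to be a segment.

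Conditions (R1)--(R4) are assumed throughout Sections \ref{secdec}, \ref{secinv} and \ref{secuniq}.

\section{Pooling and decomposability}\label{secdec}

Let $\mathcal G_m$ be the group of volume preserving $C^\infty$ diffeomorphisms of $K_m$ which equal the identity near the boundary. Let $s^*$ denote the nonincreasing rearrangement on $(0,1)$ of a real function $s$ on $K_m$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{rearr}
Let $m\ge2$ and $s\in L^1(K_m)$.

(i) For $p\in\mathcal P_m$, $\sup_{T\in\mathcal G_m}\int s\,(p\circ T)=\int_0^1s^*p^*$.

(ii) If $\int s\,(p\circ T)=\int sp$ for all $T\in\mathcal G_m$ and $p\in\mathcal P_m$, then $s$ is a.e. constant.
\end{lemma}

\begin{lemma}\label{hyper}
For $Q\ne Q'$ in $\mathcal P_m$ there exists $\ell\in L^1(K_m)$ such that $\ell(P):=\int\ell\,dP$ is positive, zero or negative according as $Q\succ_PQ'$, $Q\sim_PQ'$ or $Q'\succ_PQ$. It is unique up to a positive factor.
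\end{lemma}

We say that $\ell$ represents the pair $(Q,Q')$. Coordinates on which two candidates are both uniform play no role in their comparison, whatever their dependence with the other coordinates in the data.

\begin{lemma}\label{idle}
Let $Q,Q'\in\mathcal P_m$, and let $P\in\mathcal P_{m+k}$ have marginal $P_1$ on $K_m$. Then $Q\otimes U\succeq_PQ'\otimes U$ if and only if $Q\succeq_{P_1}Q'$.
\end{lemma}

\begin{proof}
We may assume $Q\ne Q'$ and, adding a uniform coordinate by (R4), that $k\ge2$. Let $\ell(x,x')$ represent $(Q\otimes U,Q'\otimes U)$. For $T\in\mathcal G_k$ the function $\ell(x,Tx')$ represents the same pair, by (R3). It has the same $L^1$ norm as $\ell$, hence it equals $\ell$. By Lemma \ref{rearr}(ii), $x'\mapsto\int\ell(x,x')h(x)\,dx$ is a.e. constant for every continuous $h$. Therefore $\ell$ does not depend on $x'$, and $\ell(P)=\ell(P_1\otimes U)$. We conclude by (R4).
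\end{proof}

A \emph{score} on $\mathcal P_m$ is a function $S(Q,P)=\int s_Q\,dP$, with $s_Q\in L^1(K_m)$, such that $S(P,P)>S(Q,P)$ for $Q\ne P$. It represents the rule when $Q\succeq_PQ'\iff S(Q,P)\ge S(Q',P)$. The rule is then that of the decomposable divergence $S(P,P)-S(Q,P)$.

\begin{theorem}\label{decomp}
On each $\mathcal P_m$ the rule is represented by a score with $s_U=0$. Any two scores which represent it satisfy $s'_Q=c\,s_Q+b$, where $c>0$ and $b\in L^1(K_m)$ do not depend on $Q$.
\end{theorem}

\begin{proof}
For $Q\ne U$ let $\ell_Q$ represent $(Q,U)$. The values of $\ell_Q(P)$ on the segment $[U,Q]$ cover a neighborhood of $0$. On a product of copies of $K_m$, let $Q^{(i)}$ be the product measure with factor $Q$ on the $i$-th copy and $U$ on the other ones, and let $P_i$ be the $i$-th marginal of $P$.

\emph{Two blocks.} Let $Q,Q'\neq U$, and let $\ell$ represent $(Q^{(1)},Q'^{(2)})$ on $K_{2m}$. By Lemma \ref{idle} and (R3), the linear forms $\ell_Q(P_1)$ and $\ell_{Q'}(P_2)$ represent $(Q^{(1)},U)$ and $(Q'^{(2)},U)$. They both vanish at some $P^0=P_1^0\otimes P_2^0$. By transitivity, $\ell$ vanishes at every point of $\mathcal P_{2m}$ where they both vanish. Apply this to the normalized version of $p^0+\varepsilon h$, where $h$ is any Lipschitz function in the kernel of both forms and $\varepsilon$ is small. We get $\int\ell h=0$, whence
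\[
\ell(P)=b\,\ell_Q(P_1)-b'\ell_{Q'}(P_2)
\]
for some constants $b,b'$. At $P=Q\otimes P_2^0$ we have $Q^{(1)}\succ_PU\sim_PQ'^{(2)}$, so that $b>0$. Similarly $b'>0$. Thus, with $a(Q,Q'):=b'/b$, the pair $(Q^{(1)},Q'^{(2)})$ is represented by $\ell_Q(P_1)-a(Q,Q')\ell_{Q'}(P_2)$.

\emph{Three blocks.} By Lemma \ref{idle} and (R3), the same comparison holds between any two blocks of $K_{3m}$. Let $Q,Q',Q''\ne U$. For small $\varepsilon>0$ choose $P=P_1\otimes P_2\otimes P_3$ with
\[
\ell_{Q''}(P_3)=\varepsilon,\qquad \ell_{Q'}(P_2)=a(Q',Q'')\varepsilon,\qquad \ell_Q(P_1)=a(Q,Q')a(Q',Q'')\varepsilon .
\]
Then $Q^{(1)}\sim_PQ'^{(2)}\sim_PQ''^{(3)}$, and transitivity gives $a(Q,Q'')=a(Q,Q')a(Q',Q'')$. Fix $Q_0\ne U$ and set $s_Q:=\ell_Q/a(Q,Q_0)$ and $s_U:=0$. For all $Q,Q'\in\mathcal P_m$ and $P\in\mathcal P_{2m}$, the comparison of $Q^{(1)}$ with $Q'^{(2)}$ is now given by the sign of $S(Q,P_1)-S(Q',P_2)$.

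\emph{One block.} Let $P\in\mathcal P_m$. The last statement gives $Q'^{(1)}\sim_{P\otimes P}Q'^{(2)}$. By Lemma \ref{idle},
\begin{align*}
Q\succeq_PQ'&\iff Q^{(1)}\succeq_{P\otimes P}Q'^{(1)}\\
&\iff Q^{(1)}\succeq_{P\otimes P}Q'^{(2)}\iff S(Q,P)\ge S(Q',P).
\end{align*}
Since $P\succ_PQ$ for $Q\neq P$, the function $S$ is a score.

\emph{Uniqueness.} By Lemma \ref{hyper}, $s'_Q-s'_{Q'}=c(Q,Q')(s_Q-s_{Q'})$ with $c(Q,Q')>0$. The functions $s_Q$ attached to three distinct measures are never collinear. Indeed, if $s_{Q_2}$ lay between $s_{Q_1}$ and $s_{Q_3}$, then $S(Q_2,Q_2)$ would be an average of two smaller numbers. Adding the three identities of a triple therefore shows that its three factors are equal. Hence $c$ is constant.
\end{proof}

\section{The invariant decomposable divergences}\label{secinv}

By (R4) and Theorem \ref{decomp}, $S(Q\otimes U,P\otimes U)$ is a positive multiple of $S(Q,P)$; the additive term vanishes, as seen for $Q=U$. We normalize the scores in successive dimensions so that this multiple is $1$. Set
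\[
F(P):=S(P,P).
\]
Then $F(P\otimes U)=F(P)$, $F(U)=0$, and $F(P)>0$ for $P\ne U$.

\subsection{Monotonicity and additivity}

For two densities, possibly on different cubes, write $Q\le_{cx}P$ when $\int\varphi(q)\le\int\varphi(p)$ for all convex functions $\varphi$ on $(0,\infty)$.

\begin{lemma}\label{mono}
If $Q\le_{cx}P$ then $F(Q)\le F(P)$. In particular $F(P)$ depends only on $p^*$.
\end{lemma}

\begin{proof}
Adding uniform coordinates, we assume that $P,Q\in\mathcal P_m$ with $m\ge2$. For $T\in\mathcal G_m$, (R3) and Theorem \ref{decomp} show that $S(T\cdot,T\cdot)=c(T)S$, the additive term being again zero. A nonconstant density which is constant on the support of $T$ is invariant under $T$. So $c(T)=1$, and $F$ is invariant under $\mathcal G_m$. Hence $F(P)=F(p\circ T)\ge\int s_Q\,(p\circ T)$ for all $T\in\mathcal G_m$, and Lemma \ref{rearr} yields
\[
F(P)\ge\int_0^1s_Q^*\,p^*\ge\int_0^1s_Q^*\,q^*\ge\int s_Q\,q=F(Q).
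\]
The middle inequality holds because $s_Q^*$ is nonincreasing, while $Q\le_{cx}P$ means that $\int_0^v(p^*-q^*)\ge0$ for all $v$, with equality at $v=1$.
\end{proof}

\begin{lemma}\label{add}
There exists $\kappa\in\mathbb R$ such that $1+\kappa F>0$ and
\[
F(P\otimes R)=F(P)+F(R)+\kappa F(P)F(R)\quad\text{for all }P,R.
\]
\end{lemma}

\begin{proof}
Fix $R$ and $m\ge2$. By (R4), $S(Q\otimes R,P\otimes R)$ is a score which represents the rule on $\mathcal P_m$. Theorem \ref{decomp} gives $F(P\otimes R)=c(R)F(P)+\int b\,dP$ with $c(R)>0$. By Lemma \ref{mono} the last integral is invariant under $\mathcal G_m$, so that $b$ is constant. Its value is $F(R)$, as seen for $P=U$. Hence
\[
F(P\otimes R)=c(R)F(P)+F(R).
\]
Adding uniform coordinates to $P$ shows that $c(R)$ does not depend on $m$, and that the identity also holds for $m=1$. Since $F(P\otimes R)=F(R\otimes P)$, we get $(c(R)-1)F(P)=(c(P)-1)F(R)$. Fixing $P\ne U$ gives $c=1+\kappa F$.
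\end{proof}

Define $G$ through
\begin{equation}\label{FG}
F=\frac{e^{\kappa G}-1}{\kappa}\qquad(F=G\text{ when }\kappa=0).
\end{equation}
Then $G$ is additive on products, nondecreasing for $\le_{cx}$, and positive except at $U$.

\subsection{An integral representation}

For $t\in\mathbb R$ let
\[
Z_t(q):=\int q^t,\qquad \Lambda_q(t):=\log Z_t(q),\qquad B_t(q,p):=\frac{\int q^{t-1}p}{Z_t(q)}.
\]
Note that $\Lambda_q(0)=\Lambda_q(1)=0$ and $B_1=1$. In the sequel all quotients by $t$ or by $t-1$ are extended by continuity.

\begin{theorem}\label{repr}
There exists a nonzero positive measure $\mu$ on $\mathbb R$, with $\int(1+|t|)^{-1}d\mu<\infty$, such that in every dimension
\begin{equation}\label{Gform}
G(q)=\int\frac{\Lambda_q(t)}{t(t-1)}\,d\mu(t)
\end{equation}
and
\begin{equation}\label{Sform}
S(q,p)=F(q)+e^{\kappa G(q)}I(q,p),\qquad I(q,p):=\int\frac{B_t(q,p)-1}{t-1}\,d\mu(t).
\end{equation}
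For each $p\in\mathcal P_m$ the function $S(\cdot,p)$ is continuous on every $E_M$.
\end{theorem}

The proof is in the Appendix.

\section{Projection: consequences of uniqueness}\label{secuniq}

We now assume (W) as well.

\subsection{Quasi-concavity}

Recall that a function is quasi-concave when its upper level sets are convex. This property is preserved by pointwise limits.

\begin{proposition}\label{quasi}
For every $p\in\mathcal P_m$ the function $S(\cdot,p)$ is quasi-concave on $\mathcal P_m$.
\end{proposition}

\begin{proof}
Otherwise there are a segment $q_\tau=(1-\tau)q_0+\tau q_1$, contained in some $E_M$, and a point $\tau_0\in(0,1)$ such that $S(q_{\tau_0},p)<\min\{S(q_0,p),S(q_1,p)\}$. Let $\phi$ be the vector of the nonconstant monomials of degree at most $k$. Put $\theta_\tau:=\int\phi\,q_\tau$ and
\[
v(\tau):=\max\Big\{S(q,p):q\in E_M,\ \int\phi\,q=\theta_\tau\Big\}.
\]
As $k\to\infty$ the maximizers at $\tau_0$ converge to $q_{\tau_0}$, since $E_M$ is compact and a density on $K_m$ is determined by its moments. We can therefore fix $k$ such that
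\[
v(\tau_0)<c:=\min\{v(0),v(1)\}.
\]
In particular $\theta_0\ne\theta_1$.

The function $v$ is upper semicontinuous by compactness. It is also lower semicontinuous. Indeed, mixing a maximizer at $\tau$ with $q_0$ or with $q_1$ provides admissible densities at neighboring points $\tau'$, which tend to this maximizer as $\tau'\to\tau$.

Let $\tau_-$ be the last point of $[0,\tau_0]$, and $\tau_+$ the first point of $[\tau_0,1]$, where $v\ge c$. Then $v(\tau_-)=v(\tau_+)=c$, and $v<c$ between these points. On the basic model with $\Theta=[\theta_{\tau_-},\theta_{\tau_+}]$ the measure $P$ has projections with two distinct parameters. This contradicts (W).
\end{proof}

Both sides of \eqref{Sform} are affine in $p$. Mixing with $U$, we see that \eqref{Sform} and Proposition \ref{quasi} remain valid for Lipschitz densities $p$ which may vanish.

The next lemma expresses that the score cannot increase when a symmetric oscillation is added to $q$ in a region which carries no data. In its statement, $y$ is the value of $q$ where the data lie, and $z$ is its value where the oscillation is added. The proof is in the Appendix.

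\begin{lemma}\label{key}
Let $q\in\mathcal P_m$ be nonconstant and write $Z_t=Z_t(q)$. For all distinct $y,z$ in $(\min q,\max q)$,
\begin{equation}\label{keyineq}
\Big(1+\kappa\int\frac{y^{t-1}/Z_t-1}{t-1}\,d\mu(t)\Big)\int\frac{z^t}{Z_t}\,d\mu(t)\ \le\ \int t\,\frac{y^{t-1}}{Z_t}\,\frac{z^t}{Z_t}\,d\mu(t).
\end{equation}
\end{lemma}

\subsection{A single exponent}

\begin{proposition}\label{single}
The measure $\mu$ is a point mass $c\,\delta_t$, and one of the following holds.

(i) $t=1$ and $S(q,p)=c\int p\log q$.

(ii) $t=1+\alpha>1$, $\kappa>0$, and for some $a\in[1,t]$
\begin{equation}\label{Sa}
1+\kappa S(q,P)=a\,\|q\|_t^{a-t}\int q^\alpha\,dP-(a-1)\|q\|_t^a .
\end{equation}
\end{proposition}

\begin{proof}
Fix a nonconstant $q$ and let $\Lambda=\Lambda_q$. This function is strictly convex, and $\Lambda'$ takes its values in $(\log\min q,\log\max q)$. For $u\in\mathbb R$ define
\begin{align*}
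J_u(t)&:=\Lambda(t)-\Lambda(u)-(t-u)\Lambda'(u),\\
\beta_u(t)&:=(t-1)\Lambda'(u)-\Lambda(t)=J_u(1)-J_u(t).
\end{align*}
The function $J_u$ is nonnegative, vanishes only at $u$, and grows at least linearly at infinity.

Let $r$ belong to the support of $\mu$ and let $u\ne r$. Apply \eqref{keyineq} to $q^{\otimes N}$, with $y=e^{N\Lambda'(u)}$ and $z=e^{N\Lambda'(r)}$. We obtain
\[
1+\int\kappa\,\frac{e^{N\beta_u(t)}-1}{t-1}\,d\mu(t)\le e^{NJ_u(1)}\,\frac{\int t\,e^{-N(J_u+J_r)}d\mu}{\int e^{-NJ_r}d\mu}.
\]
Let $2\delta:=\min(J_u+J_r)>0$. The numerator is at most $Ce^{-2(N-1)\delta}$. The denominator is at least $e^{-o(N)}$, because every neighborhood of $r$ has positive mass. Hence, for large $N$,
\begin{equation}\label{laplace}
1+\int\kappa\,\frac{e^{N\beta_u(t)}-1}{t-1}\,d\mu(t)\le e^{N(J_u(1)-\delta)}.
\end{equation}

Suppose that the support of $\mu$ is not $\{1\}$. We first use \eqref{laplace} with $u=1$ and some $r\ne1$ in the support. The right side is less than $1$, so the integral is negative. Since $\beta_1=-J_1$, the integrand has the sign of $-\kappa(t-1)$, and it vanishes at $t=1$. Therefore the support contains a point $u$ such that
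\[
\kappa(u-1)>0 .
\]
We now use \eqref{laplace} with this $u$, assuming that the support contains another point $r$. The function $\beta_u$ is strictly concave, vanishes at $1$, and attains at $u$ its maximum $J_u(1)>0$. On the half line with endpoint $u$ which contains $1$, the ratio $\beta_u(t)/(t-1)$ has the sign of $u-1$, so the integrand is nonnegative there. On the other half line the integrand is at least $-|\kappa|/|t-1|$, which is $\mu$-integrable there. Finally, for large $N$, a small neighborhood of $u$ contributes at least $c'e^{N(J_u(1)-\delta/2)}$, with $c'>0$. This contradicts \eqref{laplace}. In all cases, then, $\mu=c\,\delta_t$ for some $t$ and some $c>0$.

If $t=1$, \eqref{keyineq} reads $\kappa(\log y-\Lambda'(1))\le0$ for all $y\in(\min q,\max q)$. So $\kappa=0$, and \eqref{Sform} gives (i).

If $t\ne1$, put $a:=\kappa c/(t-1)$. Then \eqref{keyineq} reads
\[
1-a\le(t-a)\,y^{t-1}/Z_t .
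\]
For $q^{\otimes N}$ and $y=e^{N\Lambda'(u)}$, the last ratio equals $e^{N\beta_u(t)}$. It tends to $0$ for $u=1$ and to infinity for $u=t$. Hence $1\le a\le t$, so that $t>1$ and $\kappa>0$. Now $e^{\kappa G(q)}=\|q\|_t^a$, and \eqref{Sform} gives $1+\kappa S=\|q\|_t^a(1+a(B_t-1))$, which is \eqref{Sa}.
\end{proof}

The scores \eqref{Sa} belong to the family which is identified in \cite{KF} as the intersection of the Bregman and H\"older classes. They join $\Gamma_\alpha$, for $a=1$, to $D_\alpha$, for $a=t$. Only these two endpoints have unique projections.

\subsection{The range of the parameters}

\begin{proposition}\label{ends}
In case (ii) of Proposition \ref{single}, $\alpha\le1$ and $a\in\{1,t\}$.
\end{proposition}

\begin{proof}
The right side of \eqref{Sa} is weakly continuous in $P$. It is therefore quasi-concave in $q$ for every probability measure $P$. Take $m=1$ and $P=(\delta_0+\delta_1)/2$. For $j\ge2$ let $\chi_0(x):=(1-jx)_+$ and $\chi_1(x):=\chi_0(1-x)$. Given $q\in\mathcal P_1$ and $y_0,y_1>0$, set
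\[
\tilde q:=(1-\chi_0-\chi_1)q+y_0\chi_0+y_1\chi_1 .
\]
The map $(q,y_0,y_1)\mapsto\tilde q/\int\tilde q$ sends segments onto segments of $\mathcal P_1$, and endpoints to endpoints. Composing it with \eqref{Sa} and letting $j\to\infty$, we find that
\[
\Sigma(q,y_0,y_1):=a\,\|q\|_t^{a-t}\,\frac{y_0^\alpha+y_1^\alpha}{2}-(a-1)\|q\|_t^a
\]
is quasi-concave on $\mathcal P_1\times(0,\infty)^2$. For fixed $q$, comparing $(y_0,y_1)=(1,1)$ with $(\frac12,\frac32)$ and $(\frac32,\frac12)$ gives $\alpha\le1$.

Next take $r\in\mathcal P_1$ and put $L:=\|r\|_t$. Evaluate $L^{-a}\Sigma$ at $q=1-\tau+\tau r$ and $y_0=y_1=L^{t/\alpha}v$. The norm $L$ can be made arbitrarily large, and $\big|\,\|q\|_t-\tau L\big|\le1$. In the limit we find that
\[
(\tau,v)\mapsto a\,\tau^{a-t}v^\alpha-(a-1)\tau^a
\]
is quasi-concave on $(0,1)\times(0,\infty)$. The set where this function is at least $1$ is the epigraph of
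\[
v(\tau):=\Big(\frac{\tau^{t-a}+(a-1)\tau^t}{a}\Big)^{1/\alpha},
\]
which must thus be convex. If $1<a<t$, then $0<(t-a)/\alpha<1$. In that case $v(\tau)\to0$ and $v(\tau)/\tau\to\infty$ as $\tau\to0$, which is impossible for a convex function.
\end{proof}

Propositions \ref{single} and \ref{ends} prove the direct part of Theorem \ref{main}.

\section{The minimum divergence estimators}\label{secconv}

\subsection{Existence, uniqueness and consistency}

Let $D$ be $D_\alpha$ or $\Gamma_\alpha$, with $0\le\alpha\le1$. Let $C(Q,P)$ be the criterion obtained by deleting from $D$ the term which depends on $P$ only. It is defined for any probability measure $P$, in particular for the empirical measure $P_n$ of an i.i.d. sample. The following statement completes the proof of Theorem \ref{main}. Its arguments are standard, and for $D_\alpha$ it is a version of the results of \cite{BM}.

\begin{proposition}\label{converse}
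The rule of $D$ satisfies (R1)--(R4). Every $P\in\mathcal P_m$ has a unique projection on every nonempty convex subset of $\mathcal P_m$ which is compact for the uniform norm.

Consider moreover a nonempty model \eqref{model} such that $E\subset\mathcal P_m$ and $\Theta$ are compact, $g$ is continuous on $K_m\times\Theta$, and the sets $\mathcal M_\theta$ are disjoint. Assume that $P\in\mathcal M$, or that $P\in\mathcal P_m$ and $\mathcal M$ is convex. Let $q^\star\in\mathcal M_{\theta^\star}$ be the projection of $P$, and let $\hat q_n\in\mathcal M_{\hat\theta_n}$ minimize $C(\cdot,P_n)$ on $\mathcal M$. Then almost surely $\|\hat q_n-q^\star\|_\infty\to0$ and $\hat\theta_n\to\theta^\star$.
\end{proposition}

\begin{proof}
The difference $D(Q,P)-D(Q',P)$ is the integral of a bounded function with respect to $P$, whence (R1) and (R2). A change of variables gives (R3). Tensorization by $R$ multiplies $D_\alpha$ by $\int r^{1+\alpha}$ and $\Gamma_\alpha$ by $\|r\|_{1+\alpha}$, whence (R4).

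Projections exist by continuity. The function $D_\alpha(\cdot,P)$ is strictly convex for $0\le\alpha\le1$, which gives uniqueness for $D_\alpha$. For $\Gamma_\alpha$ with $0<\alpha\le1$, one maximizes $\Phi(q)/\|q\|_{1+\alpha}$, where $\Phi(q):=(\int q^\alpha dP)^{1/\alpha}$ is concave. Suppose that two distinct densities $q_0,q_1$ reach the maximum $c>0$. They are not proportional, so their midpoint $q$ satisfies
\[
\Phi(q)\ge\frac c2\big(\|q_0\|_{1+\alpha}+\|q_1\|_{1+\alpha}\big)>c\,\|q\|_{1+\alpha},
\]
a contradiction.

The set $\{(q,\theta):q\in\mathcal M_\theta\}$ is compact. So $\mathcal M$ is compact, and $\theta$ is a continuous function of $q\in\mathcal M$. The classes $\{q^\alpha:q\in E\}$ and $\{\log q:q\in E\}$ are compact for the uniform norm, and $\|q\|_{1+\alpha}\ge1$. The law of large numbers on finite nets gives $\sup_{q\in E}|C(q,P_n)-C(q,P)|\to0$ almost surely. Every cluster point of $\hat q_n$ is then a projection of $P$, hence equals $q^\star$.
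\end{proof}

\subsection{Choosing between the two classes}

Each of the two classes is singled out by one more condition. The first condition is a form of locality. The second one asks that the target be unaffected by the misspecification of an independent nuisance factor. Such a misspecification occurs, for instance, when the true factor does not satisfy the assumed smoothness bound.

\begin{itemize}
\item[(L)] If $q=q'$ outside a Borel set $A$, then the comparison of $Q$ and $Q'$ under $\succeq_P$ depends only on the restrictions of $p,q,q'$ to $A$.
\item[(N)] For all $R,R'\in\mathcal P_k$, $Q\succeq_PQ'$ if and only if $Q\otimes R\succeq_{P\otimes R'}Q'\otimes R$.
\end{itemize}

\begin{corollary}\label{choice}
Among the rules which satisfy (R1)--(R4) and (W), condition (L) holds exactly for the $D_\alpha$, and condition (N) holds exactly for the $\Gamma_\alpha$, $0\le\alpha\le1$. Only the Kullback--Leibler rule satisfies both.
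\end{corollary}

\begin{proof}
It is clear from the definitions that $D_\alpha$ satisfies (L) and that $\Gamma_\alpha$ satisfies (N). Let $\alpha>0$.

Take $q,q'\in\mathcal P_1$ with different $L^{1+\alpha}$ norms, which coincide and are nonconstant outside $A=[0,\frac12]$. For $\Gamma_\alpha$, the pair $(Q,Q')$ is represented by a function which equals a nonzero multiple of $q^\alpha$ outside $A$. Starting from some $P$ such that $Q\sim_PQ'$, one can thus break the tie by changing $p$ outside $A$ only. So $\Gamma_\alpha$ violates (L).

Take now $R\ne U$, $R'=U$ and $P\neq U$. Then $B:=\int r^\alpha/\int r^{1+\alpha}<1$, and $D_\alpha(Q\otimes R,P\otimes U)$ is an increasing function of $\int q^{1+\alpha}-(1+1/\alpha)B\int q^\alpha p$. The derivative of this expression at $q=p$ in a direction $h$ is $(1+\alpha)(1-B)\int p^\alpha h$, which is nonzero for some Lipschitz $h$ with integral $0$. So $Q=P$ is not optimal, and $D_\alpha$ violates (N).
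\end{proof}

\begin{remark}
None of (R2), (R3), (R4) and (W) can be removed from Theorem \ref{main}. In each of the following examples only one of the five conditions fails.
\begin{itemize}
\item The squared Hellinger distance violates (R2).
\item The kernel distance $\iint e^{-|x-x'|^2}(q-p)(x)(q-p)(x')\,dx\,dx'$ violates (R3).
\item The sum $D_{1/2}+D_1$ violates (R4).
\item Let $\kappa=0$ and let $\mu$ be any nonzero finite measure on $(0,1)$. Then \eqref{Gform} is strictly convex, and \eqref{Sform} is a score whose rule violates (W).
\end{itemize}
\end{remark}

\section{Conclusion}

Giving up locality does not leave the choice of the projection rule arbitrary. Under (R1)--(R4), the analytical requirement in the definition of adequacy selects the density power divergences and the $\gamma$-divergences with exponent in $[0,1]$, and consistency follows. The class used in \cite{BM}, together with its Kullback--Leibler limit, is one of the two possible ones, and its range of exponents cannot be enlarged. The only nonlocal rules which appear are the $\gamma$-divergences. By Corollary \ref{choice}, they protect the target against the misspecification of an independent nuisance factor.

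The theorem concerns a rule which is given in all dimensions at once, and the proof uses this through tensor powers. It also uses general volume preserving changes of coordinates, whereas \cite{KF} uses affine ones together with a functional form; neither set of hypotheses contains the other. We do not know whether affine invariance could replace (R3) when no functional form is assumed.

\section{Appendix}

\subsection{Proof of Lemma \ref{rearr}}

We use the following result of Brenier and Gangbo \cite{BG}: for $m\ge2$, every map which permutes by translations the dyadic subcubes of $K_m$ of a given size is a limit in measure of elements of $\mathcal G_m$.

The upper bound in (i) is the Hardy--Littlewood inequality. For the lower bound, let $s_j$ and $p_j$ be the averages of $s$ and $p$ on the dyadic cubes of side $2^{-j}$. A suitable permutation $T_j$ of these cubes gives
\[
\int s\,(p_j\circ T_j)=\int s_j\,(p_j\circ T_j)=\int_0^1s_j^*p_j^* .
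\]
Now $s_j\to s$ in $L^1$ and $p_j\to p$ uniformly, and rearrangement is a contraction for both norms. Hence $\int s\,(p\circ T_j)\to\int_0^1s^*p^*$. Approximating $T_j$ by elements of $\mathcal G_m$ and using dominated convergence, we obtain (i).

For (ii), apply (i) to $s$ and to $-s$, with $p(x)=\frac12+x_1$, and add the two results. This gives
\[
\int_0^{1/2}\big(s^*(v)-s^*(1-v)\big)(1-2v)\,dv=0,
\]
so that $s^*$ is constant. \qed

\subsection{Proof of Lemma \ref{hyper}}

Endow the affine space of Lipschitz functions with integral $1$ with the uniform norm. The set $\mathcal P_m$ is open in it. The sets
\[
A:=\{P:Q\succ_PQ'\},\qquad A':=\{P:Q'\succ_PQ\}
\]
contain $Q$ and $Q'$ respectively. They are disjoint, convex by (R2), and open by (R1). By the Hahn--Banach and Riesz theorems there is a finite signed measure $\ell$ such that $\int p\,d\ell$ is positive on $A$ and negative on $A'$; the separating constant is absorbed into $\ell$, since $\int p=1$. If $Q\sim_PQ'$, then by (R2) the open segments from $P$ to $Q$ and to $Q'$ lie in $A$ and in $A'$ respectively. Hence $\int p\,d\ell=0$.

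Suppose that $\ell$ is not absolutely continuous. Then $\ell(H)\ne0$ for some compact Lebesgue null set $H$, and by symmetry we may assume that $\ell(H)>0$. Let $h_j:=(1-j\operatorname{dist}(\cdot,H))_+$, and choose $c>0$ such that $\int q'\,d\ell+c\,\ell(H)>0$. The densities
\[
p_j:=\frac{q'+ch_j}{1+c\int h_j}
\]
belong to $A$ for large $j$. They converge a.e. to $q'$, and their logarithms are uniformly bounded. By (R1), $Q\succeq_{Q'}Q'$, which is false. So $\ell$ has a density.

Finally, some $p\in\mathcal P_m$ satisfies $Q\sim_PQ'$. Considering the normalized versions of $p+\varepsilon h$, we see that two representing functions annihilate the same Lipschitz functions $h$. They are therefore proportional, and the factor is positive since both are positive at $Q$. \qed

\subsection{Proof of Theorem \ref{repr}}

For $p\in\mathcal P_m$ set
\[
f_p(t):=(1+|t|)\frac{\Lambda_p(t)}{t(t-1)},\qquad f_p(+\infty):=\log\max p,\qquad f_p(-\infty):=-\log\min p .
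\]
This function is continuous on $[-\infty,+\infty]$, and it is strictly positive when $P\ne U$. Moreover $f_{p\otimes r}=f_p+f_r$.

\emph{Step 1: comparison.} Theorem 1 in \cite{MPST} states the following. Consider two pairs of probability measures with bounded log-likelihood ratios, whose essential maxima differ and whose essential minima differ. Assume that all the R\'enyi divergences of positive order, in both directions, are strictly larger for the first pair. Then, for large $N$, some Markov kernel maps the $N$-th tensor power of the first pair onto that of the second pair.

The R\'enyi divergences of order $t$ of the pair $(U,P)$ are $\Lambda_p(t)/(t-1)$ and $\Lambda_p(1-t)/(t-1)$. They are positive multiples of $f_p(t)$ and of $f_p(1-t)$. So if $f_p>f_q$ on $[-\infty,+\infty]$, the theorem applies to $(U,P)$ and $(U,Q)$, and Jensen's inequality gives $Q^{\otimes N}\le_{cx}P^{\otimes N}$. It follows that $G(q)\le G(p)$.

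Fix $R\ne U$. If we only have $f_p\ge f_q$, we apply this to $P^{\otimes N}\otimes R$ and $Q^{\otimes N}$ and we let $N\to\infty$. Thus
\begin{equation}\label{order}
f_p\ge f_q\ \Longrightarrow\ G(p)\ge G(q).
\end{equation}

\emph{Step 2: the measure.} We argue as for Theorem 2 in \cite{MPST}. The functions $(f_p-f_q)/N$, with $N\ge1$ and $p,q$ in any dimensions, form a vector space $V$ over $\mathbb Q$. By \eqref{order} and additivity,
\[
\mathcal L\big((f_p-f_q)/N\big):=(G(p)-G(q))/N
\]
is well defined, $\mathbb Q$-linear and positive on $V$. Consequently $\mathcal L(f)\le G(r)\max(f/f_r)$. The form $\mathcal L$ extends by continuity to the closure of $V$, which is a real vector space. By the Hahn--Banach theorem it then extends to all continuous functions, with the same bound. This extension is positive. Hence $G(p)=\int f_p\,d\nu$ for a finite positive measure $\nu$ on $[-\infty,+\infty]$. Let $d\mu:=(1+|t|)\,d\nu$ on $\mathbb R$.

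\emph{Step 3: the score.} Let $1/M\le q\le M$, and let $h$ be Lipschitz with integral $0$. Then
\begin{equation}\label{bound}
\frac{d}{d\varepsilon}\,\frac{\Lambda_{q+\varepsilon h}(t)}{t(t-1)}\Big|_{\varepsilon=0}=\frac{\int q^{t-1}h}{(t-1)Z_t(q)},\qquad
\Big|\frac{\int q^{t-1}h}{(t-1)Z_t(q)}\Big|\le\frac{C_M\|h\|_\infty}{1+|t|}.
\end{equation}
For $|t-1|\ge1$ the bound follows from $|h|\le M\|h\|_\infty\,q$. For $|t-1|\le1$ it follows on replacing $q^{t-1}$ by $q^{t-1}-1$. We may thus differentiate under the integral with respect to $\mu$.

On the other hand, for small $\varepsilon$ of either sign,
\[
F(q+\varepsilon h)\ge S(q,q+\varepsilon h)=F(q)+\varepsilon\int s_qh .
\]
So the derivative of $F$ in the direction $h$ equals $\int s_qh$ whenever it exists.

Take first $q(x)=\frac12+x$ on $K_1$. For small $\varepsilon$ the function $q+\varepsilon h$ is still increasing, and we get
\[
e^{-\kappa G(q)}\int s_qh=\int\frac{\int q^{t-1}h}{(t-1)Z_t(q)}\,d\mu(t)+\nu(\{+\infty\})\frac{h(1)}{q(1)}-\nu(\{-\infty\})\frac{h(0)}{q(0)} .
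\]
Let $h$ run through a bounded sequence with $h(1)=1$ and with supports shrinking to $\{1\}$. The left side and the first term on the right tend to $0$ by dominated convergence. Hence $\nu(\{+\infty\})=0$, and in the same way $\nu(\{-\infty\})=0$. This proves \eqref{Gform}, and $\mu\ne0$ since $G\neq0$.

For general $q$ we can now take $h=p-q$, which gives \eqref{Sform}. Continuity on $E_M$ follows by dominated convergence, from \eqref{bound} and from the boundedness of $f_q$ on $E_M$ which it implies. \qed

\subsection{Proof of Lemma \ref{key}}

Let $q_-:=\min q$ and $q_+:=\max q$. The sets where $q$ is close to $q_-$, or to $q_+$, have positive measure. So for every compact interval $J\subset(q_-,q_+)$ there are $c,C>0$ such that
\begin{equation}\label{decay}
\sup_{y\in J}\,y^t/Z_t\le Ce^{-c|t|},\qquad t\in\mathbb R .
\end{equation}
Let $\eta$ be a Lipschitz function whose support is contained in $\{q_-<q<q_+\}$. Let $p\geq0$ be a Lipschitz density such that $p\eta=0$. For small $|\varepsilon|$ consider the element of $\mathcal P_{m+1}$ given by
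\[
q_\varepsilon(x,v):=q(x)+\varepsilon\eta(x)(2v-1).
\]
By \eqref{Sform}, $S(q_\varepsilon,p\otimes U)$ is an even function of $\varepsilon$. It is also quasi-concave, hence it is maximal at $\varepsilon=0$. We expand it to the second order.

By Taylor's formula, $Z_t(q_\varepsilon)=Z_t\,\big(1+\varepsilon^2t(t-1)w_\varepsilon(t)\big)$, where
\[
w_\varepsilon(t):=\frac1{Z_t}\int_0^1(1-\sigma)\iint q_{\sigma\varepsilon}^{\,t-2}\,\eta^2\,(2v-1)^2\,dx\,dv\,d\sigma .
\]
As $\varepsilon\to0$ this tends to $w(t):=\int q^{t-2}\eta^2/(6Z_t)$. By \eqref{decay}, $0\le w_\varepsilon(t)\le Ce^{-c|t|}$ for small $\varepsilon$. Since $p\eta=0$,
\[
B_t(q_\varepsilon,p\otimes U)=\frac{B_t(q,p)}{1+\varepsilon^2t(t-1)w_\varepsilon(t)},
\]
and $0\le B_t(q,p)\le\max(p/q)$. Dominated convergence now gives
\begin{align*}
G(q_\varepsilon)&=G(q)+\varepsilon^2\int w\,d\mu+o(\varepsilon^2),\\
I(q_\varepsilon,p\otimes U)&=I(q,p)-\varepsilon^2\int tB_t(q,p)\,w(t)\,d\mu(t)+o(\varepsilon^2).
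\end{align*}
Insert these expansions in \eqref{FG} and \eqref{Sform}. The coefficient of $\varepsilon^2$ must be nonpositive, that is,
\[
\big(1+\kappa I(q,p)\big)\int w\,d\mu\le\int tB_t(q,p)\,w(t)\,d\mu(t).
\]
Choose points $x\ne x'$ with $q(x)=y$ and $q(x')=z$. Let the support of $p$ shrink to $\{x\}$, and let that of $\eta$ shrink to $\{x'\}$, with $\int\eta^2=6z^2$. Then $B_t(q,p)\to y^{t-1}/Z_t$ and $w(t)\to z^t/Z_t$, and both are dominated as in \eqref{decay}. Near $t=1$ the quotient $(B_t(q,p)-1)/(t-1)$ is bounded uniformly in $p$, and its value $\int(p-q)\log q$ at $t=1$ tends to $\log y-\int q\log q$. Passing to the limit gives \eqref{keyineq}. \qed

\end{document}
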